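# Finite-Horizon Single-Pull Restless Bandits: A Tight Trade-off Between Expected and High-Probability Optimality Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-pull restless bandits model a scarce resource that each agent may receive once. For $N$ types with $\rho$ arms each, horizon $T$ and rewards bounded by $r_{\max}$, Xiong et al. state a per-arm optimality gap of order $r_{\max}T\sqrt{\ln\rho/(N\rho)}$ with probability $1-1/\rho$. We determine how far such a guarantee can be improved, in the worst case over instances and up to absolute constants. Measure loss from the optimal expected reward, in units of $r_{\max}T/\sqrt{N\rho}$ per arm. Among policies with expected loss at most $\epsilon\le1$, the best loss that can be guaranteed with probability $1-1/\rho$ is
$$\Theta\big(\sqrt{\ln\rho}+\min\{\ln\rho,\ \ln(1/\epsilon)\}\big).$$
So the expected loss can be reduced to $e^{-O(\sqrt{\ln\rho})}$ units, and no further, if the order of the high-probability bound is to be kept. The lower bound holds for all policies, on explicit instances whose size grows with the second term. The upper bound rests on a horizon-free Chernoff bound for controlled arms. Its policies use dynamic programming and are not claimed to be efficient.

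**Keywords:** restless bandits, single-pull constraint, lower bounds, tail risk, concentration

## 1 Introduction

In a restless multi-armed bandit (RMAB) [2], a decision maker controls many independent Markov processes, called arms, and may pull only a limited number in each step. Xiong et al. [1] introduced the single-pull variant (SPRMAB), in which no arm may be pulled twice. For a system with $\rho$ copies of each arm type, they state an optimality gap of order $\sqrt{\ln\rho/\rho}$ per arm, holding with probability $1-1/\rho$.

It is natural to try to improve this rate. For ordinary RMABs, the expected gap can be made polynomially smaller than $\rho^{-1/2}$ under non-degeneracy or uniqueness assumptions [4, 5, 6]. However, those results do not say what happens to the realized reward in an unlucky run. This leads to our question:

> *How small can the expected gap of an SPRMAB policy be made without weakening its high-probability guarantee?*

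We answer it up to absolute constants, in the worst case over instances. Losses below are measured from the optimal expected reward, in units of $r_{\max}T/\sqrt{N\rho}$ per arm. Our contributions are as follows.

- **Lower Bound.** For each $d\ge2$ we build an SPRMAB of size $2^{O(d)}$ with the following property. If $144d\le L\le\ln\rho$, every policy with expected loss at most $e^{-L}$ loses more than $\sqrt{dL}/100$ with probability greater than $e^{-L}$ (Theorem 1). The policy may know the model and use unlimited computation.

- **Chernoff Bound for Controlled Arms.** When rewards are nonnegative, the best achievable exponential moments of the total reward obey the usual Chernoff bounds, with the optimal value in place of the mean (Theorem 2). The horizon and the budget play no role. As a consequence, the inequality stated in [1] is met by a risk-averse policy on every such instance.

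- **Tight Trade-off.** A switching policy matches the lower bound, which determines the whole frontier between expected and high-probability loss (Theorems 3 and 4). In particular, any polynomial improvement of the expected gap raises the worst-case high-probability loss from order $\sqrt{\ln\rho}$ to order $\ln\rho$.

## 2 Motivating Domains and Examples

The applications in [1] include service calls to expectant mothers and enrolment in nutrition programs. A cohort passes through such a program once, so its realized outcome matters along with its mean. The next example shows why these two objectives can conflict.

**Example 1 (Hedging).** A planner observes independent standard normal shocks $Y_1,\dots,Y_d$ one at a time. After seeing $Y_j$, for $j<d$, she moves an amount $\alpha_j$ of burden from period $j$ onto every later period. With $\alpha_d=0$, the levels are
$$\ell_j=Y_j-\alpha_j+\sum_{i<j}\alpha_i, \tag{1}$$
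and she pays $\max_j\ell_j$.

If she never hedges, she pays $\max_jY_j$. This cost has a Gaussian tail, but its mean grows with $d$. If she takes $\alpha_j=(Y_j-1)/2$, the mean is below $1$, but the costs of consecutive large shocks now add up.

We show that every nearly optimal planner must let a run of large shocks add up. We also show that the example can be built from arms that are each pulled at most once.

## 3 System Model and Problem Formulation

An *instance* consists of $N$ arm types, a budget $K$ and a horizon $T$. Each type is a finite, time-homogeneous Markov decision process (MDP) with actions $\{0,1\}$ and rewards in $[0,r_{\max}]$. Signed rewards can be shifted into this form at the cost of a factor two.

The system with scaling factor $\rho$ has $\rho$ arms of each type, so $n=\rho N$ arms in all. Initial states are independent, and the arms move independently given the actions. The actions must satisfy
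$$\sum_{i=1}^n a_i(t)\le B:=\rho K\quad\text{for all }t,\qquad \sum_{t=1}^T a_i(t)\le1\quad\text{for all }i. \tag{2}$$
A policy knows the model, observes all states, and may use the history and private randomness.

Let $R_i\in[0,1]$ be the total reward of arm $i$ divided by $r_{\max}T$. Put $R=\sum_iR_i$ and $J^*=\max_\pi\mathbb E^\pi R$. The *gap* and *shortfall* of a policy are
$$\operatorname{gap}(\pi)=\frac{J^*-\mathbb E^\pi R}{\sqrt n},\qquad \operatorname{sf}_\delta(\pi)=\inf\{q:\ \mathbb P^\pi(J^*-R>q\sqrt n)\le\delta\}.$$
One unit of either equals $r_{\max}T/\sqrt{N\rho}$ per arm. We study the frontier
$$F_\rho(\epsilon,\delta)=\sup_{\text{instances}}\ \ \inf_{\pi:\ \operatorname{gap}(\pi)\le\epsilon}\operatorname{sf}_\delta(\pi).$$

The history $h_t$ lists the states up to time $t$ and the actions before time $t$. Thus $h_0$ is empty and $h_{T+1}$ is the full trajectory. Let $V(h)=\max_\pi\mathbb E^\pi[R\mid h]\in[0,n]$, which includes rewards already collected. Fix a deterministic policy $\pi^*$ that attains $V(h)$ at every history.

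### 3.1 Existing Guarantee and a Failure Example

In our units, the leading term of [1, Theorem 2] is $\sqrt{2\ln 2\rho}$. That theorem attaches probability $1-1/\rho$ to a difference of expectations, while its proof concerns realized rewards. We therefore read it as a bound on both $\operatorname{gap}$ and $\operatorname{sf}_{1/\rho}$.

We use none of the results of [1]. Its single-pull index (SPI) policy, as written in Algorithm 1 there, does not meet the bound.

**Example 2.** Take $T=2$, $K=1$ and two types. The first earns $1$ if pulled at time 1, and $2$ if pulled at time 2. The second earns $3$ if pulled at time 2 in a good state, which it enters with probability $1/2$. All other rewards are zero.

The linear relaxation pulls exactly half of the first type at time 1, and doing so earns $3\rho-O(\sqrt\rho)$. At time 1, the SPI index is $1/2$ for the first type and $0$ for the second. So SPI pulls all arms of the first type and earns at most $5\rho/2$ in expectation.

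### 3.2 Challenge for Existing Concentration Methods

The budget makes the rewards $R_i$ dependent, so McDiarmid's inequality does not apply to $R$. The argument in [1] assumes that this dependence costs nothing.

A valid alternative applies McDiarmid's inequality to each increment of $V(h_t)$. This gives $\operatorname{sf}_\delta(\pi^*)=O(\sqrt{T\ln(1/\delta)})$. It has the right order for a fixed instance, but it loses a factor $\sqrt T$. The question is whether some such loss is real, and for which policies.

## 4 Proposed Construction and Policy

### 4.1 The Hard Instance

Fix $d\ge2$. Let $m=2^d$, $\Omega=\{-1,1\}^d$, and $\chi_U(x)=\prod_{j\in U}x_j$ for $U\subseteq[d]$.

The horizon is $T=2H$, where $H=1+d+m$. The first $H$ steps are an opening step, then *rounds* $1,\dots,d$, then one *slot* for each $x\in\Omega$.

Every arm has a random *destination* in $\Omega$, independent of all actions and of the other arms. Some arms also have an *exit round*. A pull *scores* $1$ in the slot of the arm's destination, $1/2$ in its exit round, and $0$ at any other time. A pulled arm earns its score in each of the last $H$ steps, and there are no other rewards. Hence $r_{\max}=1$, and $R$ is half the total score.

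Let $\mu_j=(0,\dots,0,-1,1,\dots,1)$, with $-1$ in position $j$. The types are as follows.

| Kind | Number of types | Exit round | Destination |
|---|---|---|---|
| Signal | $N_0$ | none | uniform on $\Omega$ |
| Anchor | $4d$ | none | $(1,\dots,1)$ |
| Hedge $(j,\pm)$, $1\le j<d$ | $1$ each | $j$ | independent coordinates with mean vector $\pm\mu_j$ |
| Balancer $(U,\pm)$, $\lvert U\rvert\ge2$ | $11d$ each | $d$ | uniform on $\{\chi_U=\pm1\}$ |

Coordinate $j$ of each signal arm's destination is revealed at the start of round $j$. All other destinations are revealed after round $d$. Set
$$K=10^5dm,\qquad N_0=Km-4d-11d(m-d-1).$$

A state records the time, the revealed coordinates and the score. All arms share one initial state and enter one absorbing state after time $T$. Each type is thus a time-homogeneous unichain MDP with $O(4^d)$ states, as the model of [1] requires. Call this instance $\mathcal I_d$. It has $N\le2\cdot10^5d4^d$.

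**Theorem 1.** *Let $d\ge2$ and $144d\le L\le\ln\rho$. On $\mathcal I_d$, every policy with $\operatorname{gap}(\pi)\le e^{-L}$ satisfies*
$$\mathbb P^\pi\Big(J^*-R>\tfrac1{100}\sqrt{dL}\,\sqrt n\Big)>2e^{-L}.$$

**Remark 1.** The signal arms supply the shocks of Example 1, and the hedge arms supply the transfers. The anchors and balancers turn the imbalance among the slots into the maximum level. An arm is pulled only once, yet it contributes to all $d$ shocks, because each shock is one coordinate of its destination.

### 4.2 The Switching Policy

The matching upper bound starts from the following inequality.

**Theorem 2.** *For every instance, every history $h$ and every $\theta>0$,*
$$\max_\pi\ \ln\mathbb E^\pi[e^{\theta R}\mid h]\le V(h)(e^\theta-1),\qquad \min_\pi\ \ln\mathbb E^\pi[e^{-\theta R}\mid h]\le V(h)(e^{-\theta}-1).$$

The first inequality says that no policy is likely to exceed $J^*$ by much. The second says that some policy is unlikely to fall far below it.

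For $y>0$, let $\pi_y$ be a deterministic policy that minimizes $\mathbb E[e^{-yR/\sqrt n}\mid h]$ at every history. It exists by backward induction.

**Algorithm 1 (Switching policy).** Input: $\epsilon\in(0,1]$ and $\delta\in(0,1)$.

1. Set $y=\sqrt{2\ln(3/\delta)}$ and $x=3\ln(y/\epsilon)$.
2. Follow $\pi^*$ while $V(h_t)>J^*-x\sqrt n$.
3. From the first time this fails, follow $\pi_y$.

**Theorem 3.** *For every instance, every $\rho$ and every $\delta\in(0,1)$:*

*(a) With $y=\sqrt{2\ln(1/\delta)}$, the policy $\pi_y$ has $\operatorname{gap}\le y/2$ and $\operatorname{sf}_\delta\le y$.*

*(b) The policy $\pi^*$ has $\operatorname{sf}_\delta\le3\ln(\sqrt2/\delta)$.*

*(c) Algorithm 1 has $\operatorname{gap}\le\epsilon$ and $\operatorname{sf}_\delta\le3\ln(1/\epsilon)+5\sqrt{\ln(3/\delta)}$.*

**Remark 2.** The proofs of Theorems 2 and 3 use (2) only through the fact that the feasible actions do not depend on the states. Both theorems therefore hold for ordinary finite-horizon RMABs as well. The policies are computed on the joint state and are not index policies.

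### 4.3 The Optimal Trade-off

**Theorem 4.** *For all $0\le\epsilon\le1$, $0<\delta\le1/4$ and integers $\rho\ge1/\delta$,*
$$F_\rho(\epsilon,\delta)=\Theta\Big(\sqrt{\ln(1/\delta)}+\min\{\ln(1/\delta),\ \ln(1/\epsilon)\}\Big),$$
*where the implied constants are absolute and $\ln(1/0)=\infty$.*

**Corollary 1.** *At confidence level $1-1/\rho$, the following hold.*

*(a) Every instance has a policy whose gap and shortfall are both at most $\sqrt{2\ln\rho}$.*

*(b) For $\epsilon_\rho\in[0,1]$ and $\rho\to\infty$, we have $F_\rho(\epsilon_\rho,1/\rho)=O(\sqrt{\ln\rho})$ if and only if $\ln(1/\epsilon_\rho)=O(\sqrt{\ln\rho})$.*

*(c) For every $c>0$ and $\eta\in(0,1]$ there is one fixed instance on which, for all large $\rho$, every policy with gap at most $\rho^{-\eta}$ has shortfall at least $c\sqrt{\ln\rho}$.*

**Remark 3.** Part (a) shows that the inequality stated in [1] is achievable, including its constant. Part (b) identifies how much can be added to it. The hard instances in (b) grow with $\rho$, as they must by Section 3.2. Part (c) shows that even on a fixed instance, a polynomially smaller gap is incompatible with any prescribed constant. We have not optimized constants, and Theorem 1 applies only for $\rho\ge e^{288}$.

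## 5 Conclusions

In the worst case, small expected loss and small tail loss are competing goals in SPRMABs. Beyond an expected loss of $e^{-\Theta(\sqrt{\ln\rho})}$ units, each further constant-factor reduction adds, on average, a constant to the best high-probability guarantee. This continues until the guarantee reaches order $\ln\rho$.

One question remains open for a given horizon. Theorem 1 forces a factor of order $\sqrt{\ln T}$ in the shortfall of optimal policies as $\rho\to\infty$, while the bound of Section 3.2 allows $\sqrt T$.

## Appendix A Related Work

Three lines of work are closest to ours.

- **Optimality Gaps for RMABs.** Brown and Smith [3] obtain an expected gap of $O(\rho^{-1/2})$ per arm. Faster rates hold under non-degeneracy [4, 5]. Yan, Wang and Ying [6] obtain $\tilde O(1/\rho)$ when the linear relaxation has a unique solution, an assumption our instances are not designed to satisfy. Corollary 1(c) shows that no polynomial improvement can hold on all single-pull instances while keeping the tail bound of [1].

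- **Concentration of Rewards.** Fu, Moran and Niño-Mora [7] prove exponential convergence in probability, for a fixed instance and accuracy and a regular class of policies. Sayedana, Caines and Mahajan [8] give Azuma-type bounds for general MDPs. Arlotto, Gans and Steele [9] bound the variance of the optimal reward by a multiple of its mean under a monotonicity condition. Theorem 2 instead uses the independence of the arms, and it controls exponential moments.

- **Expectation Versus Tail Risk.** Fan and Glynn [10] and Simchi-Levi, Zheng and Zhu [11] show that small expected regret forces heavy tails in stochastic bandits. We borrow their point of view. Their trade-off comes from learning unknown means, whereas here the model is known.

Our proof of Theorem 2 adapts the entropy method for self-bounding functions [12, 13] to dynamic programming. The policies $\pi_y$ are the exponential-utility policies of [15]. Lemma 4 uses a covariance argument in the style of [14], and Lemma 5 uses the standard argument behind Khas'minskii's lemma.

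## Appendix B Missing Proofs

### B.1 Proof of Theorem 1

Put $\sigma=\sqrt{N_0\rho}$ and $D=4d\rho$. The number of non-signal types satisfies $N_1\le22dm\le K$, and $N_0\ge99997\,dm^2$. These bounds and $\rho\ge e^{144d}$ give
$$N^2\le\rho,\qquad \sqrt n\le2\sigma,\qquad 128m\le\sigma\le\rho,\qquad mB\le n.$$

#### B.1.1 Reducing to Load Balancing

Call an arm *kept* unless it is pulled in its exit round. Let $X(x)$ count the kept arms with destination $x$, and put $\Lambda=\sum_x|X(x)-B|$. The total score is at most
$$\tfrac12\Big(n-\sum_xX(x)\Big)+\sum_x\min\{X(x),B\}=\tfrac12(n+mB-\Lambda).$$

Equality holds if the policy makes no zero-score pulls and fills each slot as far as possible. Any policy can be converted to such a policy by simulating it and copying only its exit pulls. This does not decrease $R$ on any trajectory, so we consider only converted policies. Then
$$R=\tfrac14(n+mB-\Lambda). \tag{3}$$
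Since $N_1\le K$, every choice of exit pulls is feasible.

Let $\mathcal G_j$ be generated by the policy's private randomness and the first $j$ coordinates of all signal destinations. Decisions in round $j$ are $\mathcal G_j$-measurable.

Put $\bar X=\mathbb E[X\mid\mathcal G_d]$ and $\Xi=\|X-\bar X\|_1$. Given $\mathcal G_d$, only the non-signal destinations are random. The conditional variances of the $X(x)$ therefore sum to at most $\rho N_1$. By Cauchy–Schwarz,
$$\mathbb E[\Xi\mid\mathcal G_d]\le\sqrt{m\rho N_1}\le\sigma/64. \tag{4}$$

#### B.1.2 Computing the Imbalance

Let $\sigma Y_j$ be the sum of coordinate $j$ over all signal destinations. The $Y_j$ are i.i.d., with mean $0$, variance $1$ and $\mathbb Ee^{\theta Y_j}\le e^{\theta^2/2}$.

For $j<d$, let $\sigma\alpha_j$ be the number of kept $(j,+)$ arms minus the number of kept $(j,-)$ arms. It can be any integer in $[-\rho,\rho]$. Set $\alpha_d=0$, define $\ell_j$ by (1), and let $\ell_{\max}=\max_j\ell_j$.

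For $f:\Omega\to\mathbb R$, write $\hat f_U=\sum_xf(x)\chi_U(x)$. Then $|\hat f_U|\le\|f\|_1\le\sum_{U'}|\hat f_{U'}|$. The destination law of a balancer $(U,\pm)$ is $(1\pm\chi_U)/m$, so it affects only the coefficients at $\emptyset$ and $U$. Hence
$$\widehat{(\bar X-B)}_{\{j\}}=D+\sigma\ell_j. \tag{5}$$

Let $\mathcal T\in\mathcal G_d$ be the event that, for every nonempty $U$, the sum of $\chi_U$ over the signal destinations lies in $[-\rho,\rho]$. Hoeffding's inequality gives $\mathbb P(\mathcal T^c)\le2me^{-\rho/(2N_0)}$. Therefore
$$48n\,\mathbb P(\mathcal T^c)\le96\rho^2e^{-\sqrt\rho/2}\le1/\rho. \tag{6}$$

**Lemma 1.** *Every policy has $\Lambda\ge D+\sigma\ell_{\max}-\Xi$. On $\mathcal T$, whatever the earlier decisions, some decision in round $d$ gives $\Lambda\le D+\sigma\ell_{\max}+m+\Xi$.*

*Proof.* The first claim follows from (5) and the triangle inequality.

For the second, put $z_j=D+\sigma\ell_j$ and $z=\max_jz_j$. On $\mathcal T$ we have $|\sigma\ell_j|\le d\rho$, so $3d\rho\le z_j\le5d\rho$. Let $w$ be the number of kept hedge arms, so that $w\le2d\rho\le z$.

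Let $\nu$ be the product law on $\Omega$ with coordinate means $z_j/z$, and define
$$g(x)=\tfrac{z+w}2\,\nu(x)-\tfrac{z-w}2\,\nu(-x).$$
Then $\|g\|_1\le z$, $\hat g_\emptyset=w$ and $\hat g_{\{j\}}=z_j$.

For each $U$ with $|U|\ge2$, keep exactly $11d\rho$ of the balancers $(U,\pm)$ in total. By the choice of $N_0$, the number of kept arms is then $mB+w$. Together with (5), this shows that $\bar X-B$ and $g$ have equal coefficients whenever $|U|\le1$.

Now let $|U|\ge2$. The signal, anchor and hedge arms contribute at most $6d\rho$ in absolute value to the coefficient at $U$, and $|\hat g_U|\le5d\rho$. The split between $(U,+)$ and $(U,-)$ can add any integer of the right parity in $[-11d\rho,11d\rho]$. So we can match $\hat g_U$ to within $1$. It follows that $\|\bar X-B\|_1\le z+m$. ∎

#### B.1.3 A Reference Rule

Define
$$b_j=\tfrac12Y_j+\sum_{i<j}\alpha_i,\qquad u_j=\max\{b_j,\ell_1,\dots,\ell_{j-1}\}.$$
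Both are known before the decision in round $j$. From (1),
$$b_{j+1}=2b_j-\ell_j+\tfrac12Y_{j+1}\quad(j<d),\qquad \ell_d=b_d+\tfrac12Y_d. \tag{7}$$

The *reference rule from round $j<d$* acts as follows. For $j\le i<d$, it takes $\sigma\alpha_i$ to be the integer in $[-\rho,\rho]$ nearest to $\sigma(Y_i-1)/2$. In round $d$ it uses Lemma 1 on $\mathcal T$, and acts arbitrarily otherwise.

**Lemma 2.** *After any decisions in rounds before $j$, the reference rule from round $j$ gives*
$$\Lambda\le D+\sigma(u_j+W_j)+2m+\Xi+3n\mathbf 1_{\mathcal T^c},$$
*where $W_j\ge0$ depends only on $Y_{j+1},\dots,Y_d$ and $\mathbb EW_j\le7/8$.*

*Proof.* First suppose that $\alpha_i=(Y_i-1)/2$ exactly for $j\le i<d$. Then
$$\ell_i=b_j+\tfrac12+\tfrac12\sum_{r=j+1}^i(Y_r-1)\qquad(j\le i<d).$$
The same formula holds for $i=d$ with the extra term $(Y_d-1)/2$. Thus $\ell_{\max}\le u_j+W_j$, where
$$W_j=\tfrac12+\tfrac12\max_{j\le i\le d}\sum_{r=j+1}^i(Y_r-1)+\tfrac12(Y_d-1)^+.$$

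Since $\mathbb Ee^{2(Y_r-1)}\le1$, the maximal inequality for nonnegative supermartingales shows that the maximum exceeds $s$ with probability at most $e^{-2s}$. Its mean is therefore at most $1/2$. Also $(Y_d-1)^+\le Y_d^2/4$. Hence $\mathbb EW_j\le\frac12+\frac14+\frac18=\frac78$.

On $\mathcal T$, the target $\sigma(Y_i-1)/2$ lies in $[-\rho,\rho]$. Rounding then changes each $\sigma\ell_i$ by at most $d\le m$, and Lemma 1 gives the claim. Off $\mathcal T$, the claim follows from $\Lambda\le n+mB\le2n$ and $\sigma u_j\ge\sigma b_j\ge-n$. ∎

Let $\Lambda^*=\min_\pi\mathbb E^\pi\Lambda$. Apply Lemma 2 with $j=1$, where $\mathbb Eu_1=0$. With (4) and (6), this gives
$$\Lambda^*\le D+\sigma. \tag{8}$$

#### B.1.4 Cautious Rounds Are Rare

Call a round $j<d$ *cautious* if $\ell_j>u_j+1$. In such a round the policy accepts a high level now in order to protect later rounds. Let $\mathcal C$ be the event that some round is cautious.

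**Lemma 3.** *Every policy has $\mathbb P^\pi(\mathcal C)\le128\operatorname{gap}(\pi)+1/\rho$.*

*Proof.* Let $\tau$ be the first cautious round. Let $\pi'$ follow $\pi$ before round $\tau$. In round $\tau$ it discards the decision proposed by $\pi$ and starts the reference rule. This is a valid policy because $\{\tau=j\}\in\mathcal G_j$.

Run both policies with the same destinations and private randomness, and mark the quantities of $\pi'$ with primes. Off $\mathcal C$ we have $\Lambda=\Lambda'$. On $\mathcal C$, Lemma 1 gives $\Lambda\ge D+\sigma(u_\tau+1)-\Xi$, and Lemma 2 bounds $\Lambda'$. Hence
$$\Lambda-\Lambda'\ge\mathbf 1_{\mathcal C}\big[\sigma(1-W_\tau)-2m-\Xi-\Xi'\big]-3n\mathbf 1_{\mathcal T^c}.$$

The variable $W_j$ is independent of $\mathcal G_j$, and (4) holds for both policies. Taking expectations and using $2m\le\sigma/64$ and (6),
$$\mathbb E[\Lambda-\Lambda']\ge\sigma\Big(\frac18-\frac3{64}\Big)\mathbb P(\mathcal C)-\frac1{16\rho}\ge\frac\sigma{16}\Big(\mathbb P(\mathcal C)-\frac1\rho\Big).$$
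By (3), the left side is at most $4\sqrt n\operatorname{gap}(\pi)\le8\sigma\operatorname{gap}(\pi)$. ∎

#### B.1.5 Total Bound

Let $y=\sqrt{L/(9d)}\ge4$, and let $\mathcal B$ be the event that $Y_j\ge y$ for every $j$.

We use the reverse Chernoff bound of Klein and Young [16]: if $\sigma Y$ is a sum of $\sigma^2$ independent uniform signs and $\sqrt6\le y\le\sigma/2$, then $\mathbb P(Y\ge y)\ge e^{-9y^2/2}$. Here $y\le\sqrt{\ln\rho}\le\sigma/2$, so $\mathbb P(\mathcal B)\ge e^{-L/2}$.

On $\mathcal B\setminus\mathcal C$, we show by induction that $u_j=b_j\ge(j+1)y/4$. This holds for $j=1$. If it holds for some $j<d$, then $\ell_j\le b_j+1$, and (7) gives
$$b_{j+1}\ge b_j-1+y/2\ge b_j+y/4\ge\max\{u_j,\ell_j\}.$$
This completes the induction. By (7) again, $\ell_d\ge(d+3)y/4\ge dy/4+3$.

If also $\Xi\le\sigma$, then Lemma 1 and (8) give $\Lambda-\Lambda^*>\sigma dy/4$. By (3),
$$J^*-R>\frac{\sigma dy}{16}\ge\frac{\sqrt{dL}}{96}\sqrt n.$$

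The event $\mathcal B\setminus\mathcal C$ lies in $\mathcal G_d$, and (4) gives $\mathbb P(\Xi\le\sigma\mid\mathcal G_d)\ge63/64$. By Lemma 3, $\mathbb P(\mathcal C)\le129e^{-L}$. The displayed loss therefore occurs with probability at least
$$\tfrac{63}{64}\big(e^{-L/2}-129e^{-L}\big)>2e^{-L},$$
since $L\ge288$. ∎

### B.2 Proof of Theorem 2

#### B.2.1 Leaving One Arm Out

Fix $\theta\ne0$. Write "opt" for $\max$ if $\theta>0$ and for $\min$ if $\theta<0$. At every history, define
$$Z(h)=\operatorname{opt}_\pi\mathbb E^\pi[e^{\theta R}\mid h],\qquad Z^i(h)=\operatorname{opt}_\pi\mathbb E^\pi[e^{\theta(R-R_i)}\mid h].$$
The states of arm $i$ affect neither the feasible actions nor the other arms. By backward induction, $Z^i$ does not depend on those states.

Fix a starting history $h$. Let $P$ be the law of the trajectory from $h$ under a deterministic policy that attains $Z$ at every history. Write $Z_t=Z(h_t)$ and $Z_t^i=Z^i(h_t)$.

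Under $P$, the process $Z_t$ is a martingale. By the Bellman equation for $Z^i$, the process $Z^i_t$ is a supermartingale if $\theta>0$ and a submartingale if $\theta<0$.

Let $Q$ have density $e^{\theta R}/Z(h)$ with respect to $P$. Its one-step conditional density is $Z_{t+1}/Z_t$. Put $M_t^i=Z_t^i/Z_t$. Since $R_i\ge0$:

- if $\theta>0$, then $M^i$ is a $Q$-supermartingale with values in $(0,1]$;
- if $\theta<0$, then $M^i$ is a $Q$-submartingale with values in $[1,\infty)$.

The convex function $\phi(s)=s-1-\ln s\ge0$ decreases on $(0,1]$ and increases on $[1,\infty)$. So in both cases
$$\phi\big(\mathbb E_Q[M^i_{t+1}\mid h_t]\big)\ge\phi(M^i_t). \tag{9}$$

#### B.2.2 Bounding the Entropy

We use sub-additivity of entropy [13, Chapter 4]. For a positive function $f$ of independent variables, it states that
$$\mathbb E\big[f\ln(f/\mathbb Ef)\big]\le\sum_i\mathbb E\big[f\ln(f/\mathbb E^{(i)}f)\big],$$
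where $\mathbb E^{(i)}$ averages over variable $i$ alone.

Given $h_t$, the arms' next states are independent under $P$. Taking $f=Z_{t+1}$ and dividing by $Z_t$,
$$\mathbb E_Q\Big[\ln\frac{Z_{t+1}}{Z_t}\,\Big|\,h_t\Big]\le\sum_i\mathbb E_Q\Big[\ln\frac{Z_{t+1}}{\mathbb E^{(i)}Z_{t+1}}\,\Big|\,h_t\Big].$$

Put $\bar M^i=Z^i_{t+1}/\mathbb E^{(i)}Z_{t+1}$. Because $Z^i_{t+1}$ does not depend on the state of arm $i$, this is the $Q$-conditional mean of $M^i_{t+1}$ given $h_t$ and the other arms' next states. The $i$-th term above is therefore
$$\begin{aligned}\mathbb E_Q[\ln\bar M^i-\ln M^i_{t+1}\mid h_t]&=\mathbb E_Q[\phi(M^i_{t+1})-\phi(\bar M^i)\mid h_t]\\&\le\mathbb E_Q[\phi(M^i_{t+1})\mid h_t]-\phi(M^i_t),\end{aligned}$$
by Jensen's inequality and (9).

Take expectations and sum over $t$. Both sides telescope, and $M^i_{T+1}=e^{-\theta R_i}$. With $\psi(\theta)=\ln Z(h)$, we obtain
$$\theta\,\mathbb E_QR-\psi(\theta)\le\sum_i\mathbb E_Q\,\phi(e^{-\theta R_i})\le(e^{-\theta}-1+\theta)\,\mathbb E_QR.$$
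The last step holds because $r\mapsto\phi(e^{-\theta r})$ is convex and vanishes at $0$, and $R_i\in[0,1]$. Thus
$$(1-e^{-\theta})\,\mathbb E_QR\le\psi(\theta). \tag{10}$$

#### B.2.3 Integrating the Inequality

Let $\psi_\pi(\theta)=\ln\mathbb E^\pi[e^{\theta R}\mid h]$. On each half-line, $\psi$ is a maximum or minimum of the finitely many smooth functions $\psi_\pi$ with $\pi$ deterministic. So $\psi$ is locally Lipschitz. Wherever it is differentiable, $\psi'$ equals the derivative of an optimal $\psi_\pi$, which is $\mathbb E_QR$.

By (10), the function $G(\theta)=\psi(\theta)/(e^\theta-1)$ satisfies, almost everywhere,
$$G'(\theta)=\frac{e^\theta}{(e^\theta-1)^2}\big[(1-e^{-\theta})\psi'(\theta)-\psi(\theta)\big]\le0.$$
For either sign of $\theta$, we have $G(\theta)=\max_\pi\psi_\pi(\theta)/(e^\theta-1)$, which tends to $V(h)$ as $\theta\to0$.

Hence $G\le V(h)$ for $\theta>0$ and $G\ge V(h)$ for $\theta<0$. Multiplying by $e^\theta-1$ proves both inequalities. ∎

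### B.3 Proof of Theorem 3

#### B.3.1 Two Consequences of Theorem 2

With $\theta=y/\sqrt n$, Theorem 2 gives
$$\ln\mathbb E^{\pi_y}[e^{-\theta R}\mid h]\le-\theta V(h)+y^2/2.$$
Jensen's and Markov's inequalities then yield
$$\mathbb E^{\pi_y}[R\mid h]\ge V(h)-\tfrac12y\sqrt n,\qquad \mathbb P^{\pi_y}\big(R\le V(h)-y\sqrt n\mid h\big)\le e^{-y^2/2}. \tag{11}$$
Taking $h=h_0$ proves part (a).

Next apply the first inequality of Theorem 2 to $\pi^*$, and compare second-order terms as $\theta\downarrow0$. This gives
$$\operatorname{Var}^{\pi^*}(R\mid h)\le V(h)\le n. \tag{12}$$

#### B.3.2 Bounding One Step

To avoid a union bound that grows with $T$, we need tail bounds proportional to the variance of a step.

**Lemma 4.** *Let $f$ be a function of $n$ independent variables that changes by at most $1$ when one variable changes. Suppose $\mathbb Ef=0$, and let $v=\mathbb Ef^2$. Then, with $\lambda=2/(3\sqrt n)$,*
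$$\mathbb E\big[e^{f^2/(2n)}-1\big]\le v/n,\qquad \mathbb Ee^{-\lambda f}\le e^{v/(2n)}.$$

*Proof.* Write $f=\sum_i\xi_i$ as a sum of Doob martingale differences. Fix $i$, and let a tilde denote independent resampling of variable $i$. Then $|\xi_i-\tilde\xi_i|\le1$, and $\xi_i$ has mean zero given the other variables. For $r\ge2$,
$$\mathbb E[\xi_if^{2r-1}]=\tfrac12\mathbb E\big[(\xi_i-\tilde\xi_i)(f^{2r-1}-\tilde f^{2r-1})\big]\le\tfrac{2r-1}2\,\mathbb Ef^{2r-2}.$$
Here we used $|f-\tilde f|\le1$ and the bound
$$|a^{2r-1}-b^{2r-1}|\le\tfrac{2r-1}2|a-b|\,(a^{2r-2}+b^{2r-2}),$$
which follows from the convexity of $s\mapsto s^{2r-2}$.

Summing over $i$ gives $\mathbb Ef^{2r}\le\frac n2(2r-1)\mathbb Ef^{2r-2}$. Let $\Gamma$ be normal with mean $0$ and variance $n/2$. By induction, $\mathbb Ef^{2r}\le(2v/n)\,\mathbb E\Gamma^{2r}$ for all $r\ge1$.

Expanding in power series,
$$\mathbb E\big[e^{f^2/(2n)}-1\big]\le\frac{2v}n(\sqrt2-1)\le\frac vn.$$
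Since $\mathbb Ee^{\lambda f}\ge1$, we also have
$$\mathbb Ee^{-\lambda f}\le1+2\,\mathbb E[\cosh(\lambda f)-1]\le1+\frac{4v}n(e^{1/9}-1)\le1+\frac v{2n}.\qquad∎$$

#### B.3.3 Bounding the Value Process

Under $\pi^*$, the process $V_t=V(h_t)$ is a martingale from $V_0=J^*$ to $V_{T+1}=R$. Put $\Delta_t=V_{t+1}-V_t$ and $v_t=\mathbb E[\Delta_t^2\mid h_t]$.

**Lemma 5.** *Under $\pi^*$, for all $x,y>0$,*
$$\mathbb P\big(\max_t|\Delta_t|\ge y\sqrt n\big)\le\frac1{e^{y^2/2}-1},\qquad \mathbb P\big(\min_tV_t\le J^*-x\sqrt n\big)\le\sqrt2\,e^{-x/3}.$$

*Proof.* Let $V^i$ be the optimal value when the rewards of arm $i$ are ignored. Then $V^i\le V\le V^i+1$, and $V^i$ does not depend on the state of arm $i$. So, given $h_t$, Lemma 4 applies to $\Delta_t$ as a function of the arms' next states.

By (12), $\mathbb E[\sum_{s\ge t}v_s\mid h_t]\le n$. Lemma 4 then gives $\sum_t\mathbb E[e^{\Delta_t^2/(2n)}-1]\le1$. Markov's inequality proves the first claim.

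For the second, let $A_t=\sum_{s\ge t}v_s/(2n)$, and let $\kappa<\infty$ be the maximum of $\mathbb E[e^{A_t}\mid h_t]$ over all times and histories. We have
$$e^{A_t}-1=\sum_{s\ge t}(e^{A_s}-e^{A_{s+1}})\le\sum_{s\ge t}\frac{v_s}{2n}e^{A_s}.$$
Conditioning the $s$-th term on $h_s$ gives $\kappa\le1+\kappa/2$, so $\kappa\le2$.

Iterating the second bound of Lemma 4 gives $\mathbb Ee^{-\lambda(R-J^*)-A_0}\le1$. By Cauchy–Schwarz, $\mathbb Ee^{-\lambda(R-J^*)/2}\le\sqrt2$. Doob's maximal inequality for the submartingale $e^{-\lambda(V_t-J^*)/2}$ completes the proof. ∎

The second bound of Lemma 5 proves part (b).

#### B.3.4 Total Bound

In Algorithm 1 we have $x>0$, and the trajectory has the same law as under $\pi^*$ up to the switch. By Lemma 5, a switch occurs with probability at most $\sqrt2\,\epsilon/y$. By (11), it costs at most $y\sqrt n/2$ in conditional expectation. Hence the gap is at most $\epsilon$.

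If there is no switch, then $R>J^*-x\sqrt n$. Otherwise, let $\tau$ be the switching time. The following two statements hold outside events of the indicated probability.

- By Lemma 5, $V_\tau>J^*-(x+y)\sqrt n$, except with probability $1/(3/\delta-1)\le\delta/2$.
- By (11), $R>V_\tau-y\sqrt n$, except with probability $\delta/3$.

Therefore
$$\operatorname{sf}_\delta\le x+2y=3\ln(1/\epsilon)+3\ln y+2y\le3\ln(1/\epsilon)+5\sqrt{\ln(3/\delta)},$$
where we used $\ln y\le y/e$. This proves part (c). ∎

### B.4 Proof of Theorem 4 and Corollary 1

The upper bound in Theorem 4 is the better of Theorem 3(b) and Theorem 3(c). For the lower bound we treat the two terms separately.

**The first term.** Take $T=1$, and let each arm earn $r_{\max}$ or $0$ according to a fair initial state, whatever the action. Then $R$ is binomial with parameters $n$ and $1/2$. Letting $N\to\infty$, the central limit theorem gives
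$$F_\rho(\epsilon,\delta)\ge\tfrac12\Phi^{-1}(1-\delta)=\Omega\big(\sqrt{\ln(1/\delta)}\big)$$
for $\delta\le1/4$, where $\Phi$ is the standard normal distribution function.

**The second term.** Let $L=\min\{\ln(1/\delta),\ln(1/\epsilon)\}\le\ln\rho$. If $L<288$, the first term already dominates. Otherwise take $d=\lfloor L/144\rfloor\ge L/288$. Since $\epsilon\le e^{-L}$ and $\delta\le e^{-L}$, Theorem 1 gives
$$F_\rho(\epsilon,\delta)\ge\sqrt{dL}/100\ge L/1700.$$
This proves Theorem 4.

Corollary 1(a) is Theorem 3(a) with $\delta=1/\rho$, and part (b) follows from Theorem 4. For part (c), fix an integer $d\ge\max\{2,10^4c^2/\eta\}$. Then apply Theorem 1 to $\mathcal I_d$ with $L=\eta\ln\rho$, for any $\rho\ge e^{144d/\eta}$. ∎
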